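\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\hi}{\tfrac{1}{2\Delta}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}

{\LARGE Mat\'ern Spectra on Grids by Thinning}

\vspace{16pt}

\textbf{Abstract}
\end{center}

We give a short proof of the four theorems of \cite{guinness2022},
which show that the stochastic partial differential equation
approximation to a Mat\'ern covariance on a grid overstates the power
at the highest frequencies, outside of the one-dimensional exponential
case. The power at these frequencies is exactly what frequency zero
gains when the grid is thinned. A single estimate at frequency zero
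therefore replaces seven series expansions. It also shows that the
three two-dimensional constants, previously computed one at a time, are
integer multiples of one number, and that the failure of the
approximate inverse in two dimensions follows without computing that
number.

\section{Introduction}\label{introduction}

With unit variance, inverse range $\alpha>0$, and smoothness $\nu>0$,
the Mat\'ern covariance on $\R^d$ is the function
\begin{align}
M[h] = \frac{(\alpha\|h\|)^\nu K_\nu(\alpha\|h\|)}{2^{\nu-1}\Gamma(\nu)},
\end{align}
in which $K_\nu$ is a modified Bessel function. For integer values of
$\nu+d/2$, \cite{lindgren2011} used a stochastic partial differential
equation (SPDE) to construct sparse approximations to the inverses of
its covariance matrices.

\cite{guinness2022} compared the true and SPDE spectral densities on a
grid of spacing $\Delta$. As $\alpha\Delta\to0$, the SPDE power at the
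highest frequency is correct for $d=1$, $\nu=1/2$, but three times too
large for $d=1$, $\nu=3/2$. For $d=2$, $\nu=1$, it is too large by
factors of $2.69$ and $1.35$ at the two kinds of highest frequency.
The result consists of fourteen relations in four theorems. The
original proof, which is the only one we know of, treats the relations
separately. It applies a second-order Taylor formula eleven times,
seven of them inside infinite series, and it evaluates the double sums
numerically at each of three frequencies.

Our proof expands one series. To see the idea, take $d=1$ and discard
every other grid point. This aliases the highest frequency onto
frequency zero, so the aliased spectral density $M_\Delta$ satisfies
\begin{align*}
M_\Delta\big(\hi\big) = M_{2\Delta}(0) - M_\Delta(0).
\end{align*}
For $\nu=3/2$, the normalized power at zero is about
$1+(\alpha\Delta)^4/720$. The power at the highest frequency is then
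about $(16-1)(\alpha\Delta)^4/720=(\alpha\Delta)^4/48$, one third of
the SPDE value $(\alpha\Delta)^4/16$. The same subtraction works in the
plane, because the black squares of a checkerboard form a square grid
with spacing $\sqrt2\,\Delta$.

The ingredients are classical, and our contribution is to reduce the
theorems to them. The thinning identities are instances of the
downsampling formula of signal processing, where checkerboard thinning
is called quincunx subsampling; \cite{vandeville2005} use it with
polyharmonic splines. For pure powers, the corresponding relations
between shifted and unshifted lattice sums are known
\citep[Section 4]{zucker2007}. Bounding the aliased terms by pure
powers is also standard \citep[e.g.][Section 4]{bejancu2020}, and
\citet[equation (3.9)]{simas2026} use such a bound to identify the
limit of the rescaled aliased density as a lattice sum.

Section \ref{background} sets up notation and states the thinning
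identities. Section \ref{matern} states the four theorems, Section
\ref{numerical} converts their one remaining constant to decimals, and
Section \ref{discussion} discusses the scope of the method. The proofs
are in the appendix. Theorem and equation numbers for
\cite{guinness2022} refer to the arXiv version.

\section{Background}\label{background}

We follow the notation of \cite{guinness2022}. A stationary covariance
$A[h]$ on $\R^d$ has spectral density
$A(\omega)=\int A[h]e^{-i2\pi\omega\cdot h}dh$, and its restriction to
$\Delta\Z^d$ has the aliased spectral density
\begin{align}\label{alias}
A_\Delta(\omega) = \sum_{k\in\Z^d} A(\omega+k/\Delta).
\end{align}
The inverse operator has spectrum $\Delta^d/A_\Delta(\omega)$, so
overstating the density by some factor understates the spectrum of the
inverse by the same factor. If $A[\,\cdot\,]$ and $A(\cdot)$ are
continuous and $O(\|\cdot\|^{-d-\varepsilon})$ at infinity for some
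$\varepsilon>0$, as in the Mat\'ern model, then Poisson summation
\citep[Chapter VII]{steinweiss1971} gives
\begin{align}\label{poisson}
A_\Delta(\omega) = \Delta^d\sum_{h\in\Z^d} A[\Delta h]\,
e^{-i2\pi\Delta\omega\cdot h}.
\end{align}

When $A(\omega)$ depends only on $\|\omega\|$, the values of
\eqref{alias} at the highest frequencies are differences of values at
zero:
\begin{align}
A_\Delta\big(\hi\big) &= A_{2\Delta}(0)-A_\Delta(0)
  && (d=1), \label{thin1}\\
A_\Delta\big(\hi,\hi\big) &= A_{\sqrt2\Delta}(0,0)-A_\Delta(0,0)
  && (d=2), \label{thin2}\\
2A_\Delta\big(\hi,0\big) &= A_{2\Delta}(0,0)-A_{\sqrt2\Delta}(0,0)
  && (d=2). \label{thin3}
\end{align}
These identities are exact. Appendix \ref{thinning} proves them by
sorting integers by parity.

\section{Mat\'ern and SPDE Spectral Densities}\label{matern}

Throughout, we write
\begin{align*}
a=\alpha\Delta, \qquad p=\nu+d/2, \qquad
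g(x)=\Big(\frac{a^2}{a^2+x}\Big)^{p}.
\end{align*}
The Mat\'ern spectral density is
$M(\omega)=M(0)(1+4\pi^2\|\omega\|^2/\alpha^2)^{-p}$. For
$(\nu,d)=(1/2,1)$, $(3/2,1)$, and $(1,2)$, the factor $M(0)$ is
$2/\alpha$, $4/\alpha$, and $4\pi/\alpha^2$, and $p$ is $1$, $2$, and
$2$. The aliased density and its SPDE approximation are
\begin{align}\label{densities}
\frac{M_\Delta(\omega)}{M(0)}
  = \sum_{k\in\Z^d} g\big(4\pi^2\|\Delta\omega+k\|^2\big),
\qquad
\frac{\Mt_\Delta(\omega)}{M(0)}
  = g\Big(\sum_{j=1}^d 4\sin^2(\pi\Delta\omega_j)\Big).
\end{align}
The second formula collects the definitions (18), (22), and (28) of
\cite{guinness2022}, using
$2-e^{i\theta}-e^{-i\theta}=4\sin^2(\theta/2)$. Theorems
\ref{thm1}--\ref{thm4} below are the four theorems of that paper, with
exact constants in place of rounded ones. The $O$ bounds hold for all
$\alpha,\Delta>0$ with absolute constants. Appendix \ref{proofs} proves
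the four theorems together.

\subsection{One Dimension, $\nu=1/2$}

\begin{theorem}\label{thm1}
For $d=1$ and $\nu=1/2$,
\begin{align*}
\frac{M_\Delta(0)}{2/\alpha} &= 1+O(a^2), &
\frac{M_\Delta(\hi)}{2/\alpha} &= \frac{a^2}{4}+O(a^4),\\
\frac{\Mt_\Delta(0)}{2/\alpha} &= 1, &
\frac{\Mt_\Delta(\hi)}{2/\alpha} &= \frac{a^2}{4}+O(a^4).
\end{align*}
\end{theorem}

The agreement extends to all frequencies in this case. Summing the
geometric series \eqref{poisson} gives
$M_\Delta(\omega)=\Delta\sinh a/(\cosh a-1+s)$, where
$s=1-\cos(2\pi\Delta\omega)\ge0$, while
$\Mt_\Delta(\omega)=\Delta a/(a^2/2+s)$. Since $\sinh a\sim a$ and
$\cosh a-1\sim a^2/2$, their ratio tends to 1 uniformly as $a\to0$.

\subsection{One Dimension, $\nu=3/2$}

\begin{theorem}\label{thm2}
For $d=1$ and $\nu=3/2$,
\begin{align*}
\frac{M_\Delta(0)}{4/\alpha} &= 1+O(a^4), &
\frac{M_\Delta(\hi)}{4/\alpha} &= \frac{a^4}{48}+O(a^6),\\
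\frac{\Mt_\Delta(0)}{4/\alpha} &= 1, &
\frac{\Mt_\Delta(\hi)}{4/\alpha} &= \frac{a^4}{16}+O(a^6).
\end{align*}
\end{theorem}

At the highest frequency, $\Mt_\Delta/M_\Delta$ tends to 3, so refining
the grid does not remove the relative error in the inverse.

\subsection{Two Dimensions}

All three Mat\'ern relations are governed by the single constant
\begin{align}\label{cdef}
c = \frac{1}{16\pi^4}\sum_{k\in\Z^2\setminus\{0\}}\|k\|^{-4}.
\end{align}

\begin{theorem}\label{thm3}
For $d=2$ and $\nu=1$,
\begin{gather*}
\frac{M_\Delta(0,0)}{4\pi/\alpha^2} = 1+ca^4+O(a^6),\\
\frac{M_\Delta(\hi,0)}{4\pi/\alpha^2} = 6ca^4+O(a^6), \qquad
\frac{M_\Delta(\hi,\hi)}{4\pi/\alpha^2} = 3ca^4+O(a^6).
\end{gather*}
\end{theorem}

Section \ref{decimals} verifies that $1/c$, $1/(6c)$, and $1/(3c)$
round to $258.6$, $43.10$, and $86.20$, the numbers in the original
statement.

\begin{theorem}\label{thm4}
For $d=2$ and $\nu=1$,
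\begin{gather*}
\frac{\Mt_\Delta(0,0)}{4\pi/\alpha^2} = 1,\\
\frac{\Mt_\Delta(\hi,0)}{4\pi/\alpha^2} = \frac{a^4}{16}+O(a^6), \qquad
\frac{\Mt_\Delta(\hi,\hi)}{4\pi/\alpha^2} = \frac{a^4}{64}+O(a^6).
\end{gather*}
\end{theorem}

At the two high frequencies, $\Mt_\Delta/M_\Delta$ tends to
$1/(96c)\approx2.69$ and $1/(192c)\approx1.35$. Whatever the value of
$c$, one limit is twice the other, so they cannot both be 1. Thus no
numerical work is needed to see that the relative error in the inverse
persists, and no rescaling of the SPDE variance can remove it.

\section{Numerical Results}\label{numerical}

The proofs in the appendix do not depend on this section, which
compares our constants with those printed in \cite{guinness2022}.

\subsection{Decimal Value of the Constant}\label{decimals}

The sum $S=16\pi^4c$ in \eqref{cdef} can be evaluated by hand if we
apply Poisson summation to each row, as in \cite{selberg1967}. For
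$n\ge1$, use \eqref{poisson} with $d=1$, $\nu=3/2$, $\Delta=1$,
$\omega=0$, and $\alpha=2\pi n$. Since
$M[h]=(1+\alpha|h|)e^{-\alpha|h|}$, it reads
\begin{align*}
\sum_{m\in\Z}\frac{1}{(m^2+n^2)^2}
  = \frac{\pi}{2n^3}\Big(1+2\sum_{h\ge1}t_{nh}\Big),
\qquad t_j=(1+2\pi j)e^{-2\pi j}.
\end{align*}
Adding the rows $\pm n$ to the row $n=0$ gives
\begin{align*}
S = \frac{\pi^4}{45}+\pi\zeta(3)+2\pi t_1+\frac{9\pi}{4}t_2+R,
\qquad 0<R<2\pi\zeta(3)\sum_{j\ge3}t_j<10^{-6},
\end{align*}
where the last bound uses $t_3<1.3\times10^{-7}$ and
$t_{j+1}/t_j<0.004$. To five decimals, the four terms are $2.16465$,
$3.77637$, $0.08546$, and $0.00033$. Hence $6.02678<S<6.02684$ and
$258.600<1/c<258.604$, which gives all three roundings.

A closed form is also available, though we do not need it. The
classical formula
$\sum_{k\in\Z^2\setminus\{0\}}\|k\|^{-2s}
=4\zeta(s)\sum_{j\ge0}(-1)^j(2j+1)^{-s}$ for $s>1$, due to Lorenz
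\citep[see][equation (1.2)]{zucker2007}, gives $c=G/(24\pi^2)$, where
$G$ is Catalan's constant. The factor $2.69$ is therefore $\pi^2/(4G)$.

\subsection{Higher-Order Terms}

The original proofs record one more term than the theorems state, and
thinning gives every term. For $a<\pi$, the binomial series for $g$ can
be summed absolutely over $k\ne0$, so that
\begin{align*}
\frac{M_\Delta(0)}{M(0)}
  = 1+\sum_{j\ge0}\binom{-p}{j}c_{p+j,d}\,a^{2p+2j},
\qquad
c_{q,d}=\sum_{k\in\Z^d\setminus\{0\}}(2\pi\|k\|)^{-2q},
\end{align*}
and likewise for spacings $\sqrt2\Delta$ and $2\Delta$. By
\eqref{thin1}--\eqref{thin3}, moving to frequency $\hi$, $(\hi,0)$, or
$(\hi,\hi)$ deletes the 1 and multiplies the coefficient of $a^{2q}$ by
$4^q-1$, $(4^q-2^q)/2$, or $2^q-1$. For $d=1$, this reproduces the
terms $-a^4/48$ and $-a^6/240$ found by \cite{guinness2022}. In Theorem
\ref{thm3}, the coefficients of $a^6$ are negative and in the ratio
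$1:28:7$. The values $1/6603.35$, $1/23.8950$, and $1/95.5799$ in the
original proof lack the minus sign, and the last two lack a factor
$\pi^{-2}$. This does not affect the theorem.

\section{Discussion}\label{discussion}

Neither the thinning identities nor the estimate at frequency zero
requires a special value of $\nu$. In two dimensions they show, for
every $\nu>0$, that the ratio of the Mat\'ern power at $(\hi,0)$ to
that at $(\hi,\hi)$ tends to $2^{p-1}$. For $\Mt_\Delta$ in
\eqref{densities}, the same ratio tends to $2^p$, so the discrepancy of
a factor of two is present at every smoothness.

The method reaches only frequencies that thinning aliases to zero. In
two dimensions it also relies on isotropy and on the checkerboard being
a rotated and enlarged copy of the grid, which is no longer true in
three dimensions. We have not revisited the simulation study of
\cite{guinness2022}, which concerns parameter estimation and is
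separate from the theorems.

\appendix

\section{Extended Background}\label{thinning}

\begin{proposition}[Thinning]
If $A(\omega)\ge0$ depends only on $\|\omega\|$ and $A_{2\Delta}(0)$ is
finite, then \eqref{thin1}--\eqref{thin3} hold.
\end{proposition}

\begin{proof}
By \eqref{alias}, $A_{2\Delta}(0)=\sum_{n\in\Z^d}A(n/(2\Delta))$, and
for $e\in\{0,1\}^d$ the terms with $n\equiv e \pmod 2$ add up to
$A_\Delta(e/(2\Delta))$. For $d=1$ this is \eqref{thin1}.

For $d=2$, the map $k\mapsto n=(k_1-k_2,k_1+k_2)$ is a bijection from
$\Z^2$ onto the union of the classes $e=(0,0)$ and $e=(1,1)$, and
$\|n\|=\sqrt2\|k\|$. These two classes therefore add up to
$A_{\sqrt2\Delta}(0,0)$, which is \eqref{thin2}. The other two classes
have equal sums, by swapping coordinates, which gives \eqref{thin3}.
\end{proof}

\section{Proofs for the Mat\'ern Model}\label{proofs}

The constant $c_{p,d}=\sum_{k\in\Z^d\setminus\{0\}}(2\pi\|k\|)^{-2p}$
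is finite because $2p>d$. Euler's values $\zeta(2)=\pi^2/6$ and
$\zeta(4)=\pi^4/90$ give $c_{1,1}=1/12$ and $c_{2,1}=1/720$, and
$c_{2,2}=c$ by definition.

\begin{lemma}
For all $a>0$ and $x\ge1$,
\begin{gather}
(1-pa^2)\,a^{2p}x^{-p} \;\le\; g(x) \;\le\; a^{2p}x^{-p},
  \label{term}\\
(1-pa^2)\,c_{p,d}\,a^{2p} \;\le\; \frac{M_\Delta(0)}{M(0)}-1
  \;\le\; c_{p,d}\,a^{2p}. \label{zero}
\end{gather}
\end{lemma}

\begin{proof}
We have $g(x)=a^{2p}x^{-p}(1+a^2/x)^{-p}$, and the last factor lies in
$[1-pa^2,1]$ by Bernoulli's inequality. This is \eqref{term}. Summing
it over $x=4\pi^2\|k\|^2$ with $k\ne0$ gives \eqref{zero}, since
$g(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1}--\ref{thm4}]
By \eqref{densities}, $\Mt_\Delta(\omega)/M(0)$ equals $g(0)=1$ at
frequency zero, $g(4)$ at $\hi$ and $(\hi,0)$, and $g(8)$ at
$(\hi,\hi)$. All the SPDE relations now follow from \eqref{term}.

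The Mat\'ern relations at frequency zero follow from \eqref{zero}.
Replacing $\Delta$ by $\sqrt2\Delta$ or $2\Delta$ multiplies $a^{2p}$
by $2^p$ or $4^p$ and leaves $M(0)$ unchanged. When we substitute
\eqref{zero} into \eqref{thin1}--\eqref{thin3}, the constant terms
cancel, leaving $M_\Delta(\omega)/M(0)=b\,a^{2p}+O(a^{2p+2})$ with
\begin{align*}
b &= (4-1)/12 = 1/4     && \text{for } \nu=1/2,\ \omega=\hi,\\
b &= (16-1)/720 = 1/48  && \text{for } \nu=3/2,\ \omega=\hi,\\
b &= (16-4)\,c/2 = 6c   && \text{for } \nu=1,\ \omega=(\hi,0),\\
b &= (4-1)\,c = 3c      && \text{for } \nu=1,\ \omega=(\hi,\hi).
\end{align*}
These are the four remaining relations.
\end{proof}

\end{document}
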